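# Imitation and Minimax Regret: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic individuals in an infinite population choose repeatedly between two actions with payoffs in $[0,1]$. Each remembers one round and observes one other individual. Proposition 3 of Schlag (2004) characterizes the symmetric quasi-linear rules that attain equilibrium minimax interim-regret and determines the resulting dynamics. We derive both results from a single identity. The proposition also asserts that its conditions are necessary for arbitrary rules. We show by an example that this assertion is false. We prove that it holds in any round preceded only by quasi-linear behavior, and in all rounds if only binary payoffs are possible.

## 1 Introduction

An action that another person has chosen carries information about what that person has experienced. This paper is concerned with when such information is good enough to make imitation optimal for someone who has no prior.

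Schlag (1998) derives imitation from the requirement that average payoffs never fall. Schlag (2004) considers the same environment and asks instead that each individual minimize maximum regret in each round. His main result, Proposition 3, has three parts. Part (a) characterizes the symmetric quasi-linear equilibrium rules by four conditions, which include imitation from round three on. Part (b) gives the dynamics of play. Part (c) asserts that every equilibrium rule satisfies the four conditions.

The original proof, the only one we know, follows Savage (1951) in solving a game against nature. It needs a saddle point lemma that symmetrizes and linearizes arbitrary rules, a calculation of nature's best response, the signs of derivatives in the switching probabilities, and an auxiliary induction on the odds of the better action.

We use none of these steps. We take a decision-problem, exchange the two payoff distributions, and subtract the resulting choice probabilities. The difference depends on the rule only through one quadratic polynomial and one number. Evaluating it once for rounds three and higher, and twice for round two, gives optimality and necessity together.

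This proves parts (a) and (b) in full, the latter without symmetry. **Part (c) is false as printed.** We construct an equilibrium rule, asymmetric and nonlinear in round two, that violates the imitation condition in round three. We prove (c) in rounds one and two for all rules, in later rounds when earlier behavior is quasi-linear, and in all rounds when payoffs are binary.

Several ingredients are borrowed. The law of motion, the test problem in which one action always pays zero, and inequality (6) below appear in Schlag (2004), who also pairs each problem with its relabelled version. Comparing two states to bound risk is standard (Le Cam, 1973), and Stoye (2009) uses symmetric two-point priors for minimax regret treatment choice. The random rounding of payoffs in our example adapts a device of Schlag (2003, 2006) and Stoye (2009). No result from these papers is assumed.

Sections 2 and 3 set up the model. Section 4 contains the complete proof of the characterization, and Section 5 concludes. The appendix serves only to refute the unrestricted form of (c).

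## 2 Decision Problems and Rules

A *decision-problem* is a pair of independent payoff distributions $P_A,P_B$ on $[0,1]$, one for each of the actions $A$ and $B$. Write $a,b$ for their means and $\delta=a-b$. The problem is *Bernoulli* if both distributions are supported on $\{0,1\}$. We then denote it by $(a,b)$.

A *rule* $f$ consists of a probability $f^{(1)}_A$ of choosing $A$ in round one and a measurable rule $g=f^{(n)}$ for each round $n\ge2$. Here $g(C,x,C',y)_D$ is the probability of choosing $D$ after obtaining $x$ from $C$ and observing someone who obtained $y$ from $C'$. We summarize $g$ by

$$\lambda_C(x,y)=1-g(C,x,C,y)_C,\qquad h(x,y)=g(B,y,A,x)_A-g(A,x,B,y)_B .$$

Thus $\lambda_C\in[0,1]$ is the probability of switching when both individuals chose $C$. The function $h\in[-1,1]$ is the net flow towards $A$ when they chose differently.

The rule $g$ is *quasi-linear* if $\lambda_A$, $\lambda_B$ and $h$ are affine in each argument. It is *symmetric* if it is invariant under exchanging the labels of the actions, in which case $\lambda_A=\lambda_B$ and $h(x,y)=-h(y,x)$. A rule $f$ has one of these properties if it has it in every round, where symmetry in round one means $f_A^{(1)}=\frac12$.

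## 3 Myopic Decision-Making under Regret

Let $q_n$ be the probability of choosing $A$ in round $n$. Suppose that everybody has used $f$ up to round $n-1$, and put $q=q_{n-1}$. In the infinite population, own and observed action are independent and each equals $A$ with probability $q$. An individual who uses $g$ in round $n$ therefore has

$$q_n=q+q(1-q)H-q^2L_A+(1-q)^2L_B, \tag{1}$$

where $H=\iint h(x,y)\,dP_A(x)\,dP_B(y)$ and $L_C=\iint\lambda_C(x,y)\,dP_C(x)\,dP_C(y)$.

Her *(interim-)regret* is $\delta(1-q_n)$ if $\delta\ge0$ and $|\delta|q_n$ if $\delta<0$. A rule for round $n$ is *minimax* if it minimizes the supremum of regret over all decision-problems, given play up to round $n-1$. The rule $f$ *attains equilibrium minimax interim-regret* if every $f^{(n)}$ is minimax when all have used $f$ before round $n$. For brevity we then call $f$ an *equilibrium rule*.

## 4 Equilibrium Minimax Interim-Regret

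### 4.1 Preliminaries

The four conditions of Schlag (2004) are as follows, for all $C$ and all $C'\neq C$.

- (i) $f_A^{(1)}=\frac12$.
- (ii) $f^{(2)}(C,0,C,0)_C=0$, $f^{(2)}(C,1,C,1)_C=1$ and $\sum_{D}\big(f^{(2)}(D,0,D,1)_D+f^{(2)}(D,1,D,0)_D\big)=2$.
- (iii) $f^{(n)}(C,x,C,y)_C=1$ for $x,y\in\{0,1\}$ and $n\ge3$.
- (iv) $f^{(n)}(C,0,C',1)_{C'}=1$ and $f^{(n)}(C,1,C',0)_{C'}=0$ for $n\ge2$.

The *conditions for round $n$* are those that concern $f^{(n)}$. Given a rule for round $n\geq2$, define

$$\Lambda(t)=\sum_C\Big[(1-t)^2\lambda_C(0,0)+t(1-t)\big(\lambda_C(0,1)+\lambda_C(1,0)\big)+t^2\lambda_C(1,1)\Big],\qquad \kappa=2-h(1,0)+h(0,1).$$

Then $0\le\Lambda\le2$ on $[0,1]$ and $\kappa\ge0$. Condition (ii) says that $\Lambda(t)=2(1-t)$, condition (iii) that $\Lambda\equiv0$, and condition (iv) that $\kappa=0$.

The candidate dynamics are

$$p_1(\delta)=\tfrac12,\qquad p_2(\delta)=\tfrac12(1+\delta),\qquad p_n=p_{n-1}+\delta\, p_{n-1}(1-p_{n-1})\quad(n\ge3). \tag{2}$$

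We have $p_n(-\delta)=1-p_n(\delta)$. For $n\ge2$ we also have $p_n(1)=1$, and $p_2\le p_n<1$ on $(0,1)$. So the maximum regret under (2) is

$$v_n=\max_{0\le t\le1}t\,(1-p_n(t)),$$

and for $n\ge2$ it is attained at some $d\in(0,1)$. In round two, $d=\frac12$ and $v_2=\frac18$.

The following lemma applies to arbitrary rules. It says that doing at least as well as (2) means doing exactly as (2) does whenever payoffs are binary.

**Lemma 1** *Let $n\ge2$ and suppose that $q_{n-1}=p_{n-1}(\delta)$ in every Bernoulli problem. Let $g$ be a rule for round $n$ whose regret is at most $v_n$ in every Bernoulli problem. Then $g$ satisfies the conditions for round $n$, and $q_n=p_n(\delta)$ in every Bernoulli problem.*

**Proof.** Put $p=p_{n-1}(d)$ and let $Q(a,b)$ be the value of $q_n$ in the Bernoulli problem $(a,b)$. When $a-b=d$, the bound on regret says that

$$Q(a,b)\ge p_n(d),\qquad Q(b,a)\le1-p_n(d). \tag{3}$$

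Apply (1) to $(a,b)$ with $q=p$ and to $(b,a)$ with $q=1-p$. The two values of $H$ differ by $d(2-\kappa)$, so

$$Q(a,b)-Q(b,a)=2p-1+p(1-p)\,d\,(2-\kappa)-p^2\Lambda(a)+(1-p)^2\Lambda(b). \tag{4}$$

By (3), the right side is at least $2p_n(d)-1$.

Let $n=2$, so that $p=d=\frac12$. The inequality reads $\Lambda(b)-\Lambda(a)\ge1+\kappa/2$. Apply it to $(\frac12,0)$ and to $(1,\frac12)$. Since $0\le\Lambda\le2$, we obtain $\kappa=0$, $\Lambda(0)=2$, $\Lambda(\frac12)=1$ and $\Lambda(1)=0$. These are (iv) and (ii).

Let $n\ge3$. At $(d,0)$ the inequality reads

$$p^2\Lambda(d)+p(1-p)\,d\,\kappa\le(1-p)^2\Lambda(0). \tag{5}$$

Now $\Lambda(d)\ge(1-d)^2\Lambda(0)$, and $p\ge\frac12(1+d)$ gives

$$p(1-d)>\tfrac12(1-d)\ge1-p. \tag{6}$$

Hence (5) forces $\Lambda(0)=0$, and then $\kappa=\Lambda(d)=0$. As $0<d<1$, all switching probabilities in $\Lambda$ vanish. These are (iv) and (iii).

It remains to identify $Q$. With the conditions just found, (1) gives $Q(a,b)=p_n(\delta)+q(1-q)E(a,b)$ in every Bernoulli problem, where

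$$E(a,b)=h(0,0)(1-a)(1-b)+h(1,1)\,ab-u\,[a(1-a)+b(1-b)].$$

Here $u=\lambda_A(0,1)+\lambda_A(1,0)-1$ if $n=2$, and $u=0$ if $n\ge3$. Since $E(a,b)=E(b,a)$, the two inequalities in (3) give $E=0$ on the segment $a-b=d$. Its endpoints yield $h(0,0)=h(1,1)=ud$. If $n=2$, its midpoint yields $0=E(\frac34,\frac14)=-\frac3{16}u$. Thus $E\equiv0$. ■

### 4.2 Equilibria

**Proposition 2**

*(a) A symmetric quasi-linear rule is an equilibrium rule if and only if it satisfies (i)–(iv).*

*(b) If all use the same quasi-linear equilibrium rule, then $q_n=p_n(\delta)$ in every round and every decision-problem.*

*(c) Every equilibrium rule $f$ satisfies the conditions for rounds one and two. It satisfies the conditions for round $n\ge3$ if $f^{(2)},\dots,f^{(n-1)}$ are quasi-linear.*

*(d) Any rule whose regret, when all use it, is at most $v_n$ in every round $n$ and every Bernoulli problem satisfies (i)–(iv). If only Bernoulli problems are admitted, then every equilibrium rule satisfies (i)–(iv).*

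Parts (a) and (b) contain parts (a) and (b) of Schlag's Proposition 3. Parts (c) and (d) replace his part (c). Notice that (c) assumes no symmetry and places no restriction on the rule used in round $n$ itself.

**Proof.** Maximum regret in round one is $\max\{f_A^{(1)},1-f_A^{(1)}\}$. So (i) is necessary and sufficient in that round, and the value is $v_1=\frac12$.

Let $n\ge2$ and suppose that $q_{n-1}=p_{n-1}(\delta)$ in all decision-problems. Take a symmetric quasi-linear rule that satisfies the conditions for round $n$. Such rules exist: choose $A$ with probability $\frac12(1+x-y)$ whenever $A$ paid $x$ and $B$ paid $y$, and let $\lambda_C(x,y)$ be $1-x$ if $n=2$ and $0$ otherwise.

Symmetry gives $h(0,0)=h(1,1)=0$, so $H=\delta$. Likewise $(L_A,L_B)$ equals $(1-a,1-b)$ if $n=2$ and $(0,0)$ otherwise. By (1), $q_n=p_n(\delta)$, so maximum regret is $v_n$. By Lemma 1, no rule has smaller maximum regret. Induction on $n$ proves sufficiency in (a).

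Under the same supposition, every minimax rule for round $n$ has regret at most $v_n$, so Lemma 1 applies to it. It therefore satisfies the conditions for round $n$. If it is quasi-linear, then by (1) $q_n$ depends only on the means, so the equality $q_n=p_n(\delta)$ extends from Bernoulli problems to all problems. Induction proves necessity in (a), and also (b) and (c).

The first claim in (d) follows by iterating Lemma 1. For the second, repeat the preceding induction within the Bernoulli problems. Quasi-linearity was needed only for the extension to other problems. ■

The assumption on earlier rounds in (c) cannot be dropped.

**Proposition 3** *There is an equilibrium rule that violates (iii) in round three.*

The proof is in the appendix.

**Remark 4** *(The original argument for (c))* Lemma 2 of Schlag (2004) uses the fact that a linear rule has its largest regret in a Bernoulli problem. This is justified when $q_{n-1}$ depends only on the means. After nonlinear behavior in round two it need not, and the minimax value in round three can exceed $v_3$.

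## 5 Conclusion and Outlook

For quasi-linear rules, the case for imitation rests on inequality (6). After round two the better action is common enough that, in the test problem, seeing it fail twice is more likely than seeing the worse action fail twice. In round two, three values of a quadratic settle the matter. Our counterexample to unrestricted necessity is asymmetric. We leave open whether (iii) and (iv) are necessary for all symmetric equilibrium rules.

## A Appendix: Proof of Proposition 3

We construct a minimax rule for round two that treats one small payoff $s\in(0,\frac14]$ specially. We then show that, for small $s$, no rule satisfying (iii) is minimax in round three. All error terms refer to $s\to0$ and are uniform over decision-problems.

### A.1 Rounding and Existence

Let $S=\{0,s,1\}$. To *round* a payoff $x\notin S$, replace it independently by $1$ with probability $x$ and by $0$ otherwise. Payoffs in $S$ are kept. Rounding preserves means. A *rounding rule* is a rule on $S$ applied to rounded payoffs.

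Suppose that rounding rules were used in rounds $2,\dots,n-1$. Then $q_{n-1}$ is the same in a problem and in its rounded version. Given any $g$ for round $n$, let $\bar g$ be the rounding rule that agrees with $g$ on $S$. The regret of $\bar g$ in any problem equals the regret of $g$ in the rounded problem. So $\bar g$ has no larger maximum regret than $g$.

Rounding rules form a finite-dimensional cube, on which maximum regret is Lipschitz continuous. Hence some rounding rule is minimax among all rules. By recursion, (i) followed by any minimax rounding rule for round two extends to an equilibrium rule.

From now on we need only consider problems supported on $S$. Put $\alpha=P_A(\{s\})$, so that

$$s\alpha\le a,\qquad P_A(\{0\})=1-a-(1-s)\alpha\ge0.$$

Let $\iota(x)$ be the indicator of $x=s$. We specify rules by $\lambda_A,\lambda_B,h$. Any $h$ with values in $[-1,1]$ is obtained by choosing $A$ with probability $\frac12(1+h(x,y))$ at both $(A,x,B,y)$ and $(B,y,A,x)$.

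### A.2 Round Two

Use (i) in round one. In round two use the rounding rule

$$\lambda_A=1-x-4s^3\iota(x)\iota(y),\qquad\lambda_B=1-x,\qquad h=x-y+4s^2\iota(x)(1-2y).$$

These values are feasible because $s\le\frac14$. By (1),

$$q_2=\tfrac12(1+\delta)+F,\qquad F=s^2\alpha(1-2b)+s^3\alpha^2 .$$

With $\eta=\frac12-|\delta|$, regret equals $\frac18-\frac12\eta^2-\delta F$. We check that it is at most $\frac18$.

- If $\delta\geq0$ and $b\le\frac12$, then $F\ge0$.
- If $\delta\geq0$ and $b>\frac12$, then $(1-a)+(b-\frac12)=\eta$, so $-F\le\frac{2s^2}{1-s}(1-a)(b-\frac12)\le\frac12\eta^2$.
- If $\delta<0$, then $1-2b=2\eta-2a\le2\eta-2s\alpha$, so $F\le s\cdot s\alpha(2\eta-s\alpha)\le s\eta^2\le\frac12\eta^2$.

By Lemma 1, this rule is minimax.

We record some facts for round three. The function $R(t)=t(1-p_3(t))=\frac14(2t-3t^2+t^4)$ has derivative $\frac12(t-1)(2t^2+2t-1)$. Its unique maximizer on $[0,1]$ is therefore $d=\frac12(\sqrt3-1)\approx0.366$, which satisfies $2d^2=1-2d$. Put

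$$\theta=d(1-d^2),\qquad c=\tfrac12d(1-d)=d-\tfrac14\approx0.116 .$$

Since $F=O(s^2)$, we have for $q=q_2$ that

$$q+\delta q(1-q)=p_3(\delta)+(1-\delta^2)F+O(s^4),\qquad4q(1-q)=1-\delta^2+O(s^2). \tag{7}$$

### A.3 Rules that Satisfy (iii)

We claim that every rule satisfying (iii) in round three has maximum regret at least

$$v_3+\theta c\,s^3+O(s^4), \tag{8}$$

with an error term independent of the rule. Put $\gamma=1-2d/(1-s)$ and consider three problems.

| $i$ | Payoff of $A$ | Payoff of $B$ | $\delta$ | Weight $w_i$ |
|---|---|---|---|---|
| 1 | $s$ with probability $\gamma$, otherwise $1$ | Bernoulli, mean $s+d$ | $d$ | $1$ |
| 2 | always $s$ | Bernoulli, mean $s+d$ | $-d$ | $\gamma$ |
| 3 | Bernoulli, mean $1-d$ | always $1$ | $-d$ | $(1-\gamma)(s+d)/(1-d)$ |

Let $z_i$ be the value of $q_2$ in problem $i$. Put $o_i=z_i/(1-z_i)$, and let $\varepsilon_i$ be the sign of $\delta$. Let $\mu$ be the probability vector proportional to $w_i/(z_i(1-z_i))$. By (1), minimizing $\mu$-average regret amounts to maximizing

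$$W=\sum_i\varepsilon_iw_i\,\big(H_i-o_iL_{A,i}+L_{B,i}/o_i\big).$$

The weights are chosen so that $h(s,0)$, $h(s,1)$ and $h(1,1)$ cancel. Under (iii), all $L_{B,i}$ vanish, as does $L_{A,3}$. Moreover $L_{A,1}\ge\gamma^2\lambda_A(s,s)$ and $L_{A,2}=\lambda_A(s,s)$. Thus

$$W\le(1-\gamma)(1-s-d)\,h(1,0)-w_3d\,h(0,1)-\gamma(\gamma o_1-o_2)\,\lambda_A(s,s).$$

As $s\to0$, the ratio $\gamma o_1/o_2$ tends to $(1-2d)\big(\frac{1+d}{1-d}\big)^2\approx1.24$. So for small $s$ the rule with $h=x-y$ and $\lambda_A=\lambda_B=0$ maximizes the right side and attains equality. It therefore minimizes $\mu$-average regret among the rules satisfying (iii).

By (7), its regret in problem $i$ is $v_3-\varepsilon_i\theta F_i+O(s^4)$, and $\mu_i=w_i/\sum_jw_j+O(s^2)$. Since $F_3=0$ and $-F_1+\gamma F_2=s^3\gamma(1-\gamma)$, its average regret is

$$v_3+\theta s^3\,\frac{\gamma(1-\gamma)}{\sum_jw_j}+O(s^4).$$

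Finally, $\gamma(1-\gamma)=2d(1-2d)+O(s)$ and $\sum_jw_j=4(1-2d)/(1-d)+O(s)$. Their ratio is $c+O(s)$, which proves (8).

### A.4 A Better Rule

Fix constants $k$ and $\nu\ge0$ and an affine function $M$. In round three use the rounding rule with $\lambda_B=0$, with $\lambda_A(0,0)=4s^3\nu$ and $\lambda_A=0$ elsewhere, and with

$$h=x-y-4s^2\iota(x)(1-2y)+4s^3\big(kxy-\iota(x)M(y)\big).$$

It is feasible for small $s$, because $h(1,0)=1$, $h(0,1)=-1$, and $|h|\le1-s+O(s^2)$ elsewhere on $S^2$. In (1), the terms of order $s^2$ cancel by (7). This leaves $q_3=p_3(\delta)+s^3Z+O(s^4)$, where

$$Z=(1-\delta^2)\big(\alpha^2-\alpha M(b)+kab\big)-\nu(1+\delta)^2(1-a-\alpha)^2 .$$

Regret therefore equals $R(|\delta|)+\theta s^3\varphi+O(s^4)$ with $\varphi=-\delta Z/\theta$.

Any sequence of problems with regret at least $v_3$, taken as $s\to0$, accumulates only in the compact set

$$K=\{(a,b,\alpha):a,b\in[0,1],\ |a-b|=d,\ 0\le\alpha\le1-a\}.$$

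Since $R\le v_3$ and $\varphi$ is continuous, maximum regret is at most $v_3+\theta s^3\max\{0,\max_K\varphi\}+o(s^3)$. This is the envelope argument of Danskin (1966). To beat (8), it suffices to choose the parameters so that $\max_K\varphi<c$.

Start with

$$k=\tfrac d2,\qquad\nu=0,\qquad M(b)=1-c+m(b-d),\qquad m=\tfrac3{4d}\approx2.049 .$$

*The case $\delta=-d$.* Here $\varphi=\alpha^2-\alpha M(b)+\frac d2b(b-d)$ on the trapezoid $d\le b\le1$, $0\le\alpha\le1+d-b$. This function is strictly convex in $\alpha$. It is also strictly convex along the edges $\alpha=0$ and $\alpha=1+d-b$. So it is maximized only at vertices. At $(b,\alpha)=(d,0),(1,0),(d,1),(1,d)$ its values are $0$, $c$, $c$ and $c+d(d-M(1))<c$.

*The case $\delta=d$.* Here $\varphi=-\alpha^2+\alpha M(b)-\frac d2b(b+d)$. Put $e=b-d$ and $z=1-a-\alpha\in[0,1]$. Expanding with $2d^2=1-2d$ gives

$$c-\varphi=3cz+z^2+(2+m)ez+\big(1+m+\tfrac d2\big)e^2 .$$

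Since $3c>\frac13$, the first two terms sum to at least $\frac43z^2$. The resulting quadratic form is positive definite, because $(2+m)^2<17<\frac{16}3\big(1+m+\frac d2\big)$. So $\varphi\le c$, with equality only at $e=z=0$.

Thus $\max_K\varphi=c$, and the maximum is attained exactly at the three points

$$(a,b,\alpha)=(2d,\,d,\,2d^2),\qquad(0,\,d,\,1),\qquad(1-d,\,1,\,0).$$

Now add $\tau$ to $k$, add $\tau/2$ to $M$, and set $\nu=20\tau$. The function $\varphi$ is affine in $\tau$, and its slopes at the three points are

$$-d^2,\qquad-\tfrac12,\qquad(1-d)\Big(1-\frac{20d^2}{1+d}\Big).$$

All three are negative, and so the slope is negative on a neighborhood of these points. Outside that neighborhood, $\varphi$ at $\tau=0$ is bounded away from $c$ by compactness. Hence $\max_K\varphi<c$ for some small $\tau>0$.

Fix this $\tau$ and take $s$ small. The rule just constructed then has smaller maximum regret than every rule satisfying (iii). By Section A.1, our rules for rounds one and two extend to an equilibrium rule. Its third round is minimax and so violates (iii). ■
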